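\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DA}{\Delta^{\mathrm{A}}}
\newcommand{\DB}{\Delta^{\mathrm{B}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\um}{\underline{m}}
\newcommand{\ub}{\underline{b}}
\allowdisplaybreaks

\begin{document}
\title{A Source-Blind Lower Bound on Age of Information Under Source-Aware Preemption in Multi-Source M/G/1/1 Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $C\ge2$ Poisson sources that share a bufferless server and have a common, arbitrary service time distribution. Under source-aware preemption, a packet in service can be replaced only by a packet of the same source, which happens with a probability $\theta$. It is known that this policy can give a lower sum average age of information (AoI) than both always preempting and never preempting. We prove that this advantage does not require knowledge of the sources. For all arrival rates, all service time distributions, and all $\theta$, the sum average AoI is at least that of the best source-blind policy, in which every arrival preempts with one fixed probability. The inequality is strict if the rates are not all equal and $\theta>0$. When both policies are optimally tuned, the ratio of their sum average AoIs lies between $1$ and $C$, and both bounds are tight for every vector of arrival rates. The lower bound extends to weighted sums that favor the slower sources and to a monotone family of per-source preemption probabilities. We show that it can fail when either restriction is removed, and we bound the possible gain in that case.
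\end{abstract}

\section{Introduction}\label{sec:intro}
Remote monitoring and control rely on a receiver having recent measurements of several processes at once. The age of information (AoI) \cite{kaul} quantifies this by the time that has passed since the newest delivered measurement was taken, and the peak AoI \cite{costa} is the value of the AoI just before a delivery. When the sources share a server without a buffer, the main design decision is whether a new packet should replace the one in service.

For exponential service times, the authors of \cite{yates} derived the average AoI under source-agnostic preemption, where every arrival replaces the packet in service. The work in \cite{farazi} treated source-aware preemption, also called self-preemption, where only a packet of the same source may do so. The two formulas show that source-agnostic preemption is the better policy in the exponential case. For general service times, the source-agnostic preemptive and non-preemptive policies were analyzed in \cite{najm} and \cite{deng}, respectively. Moltafet, Leinonen, and Codreanu \cite{mlc} introduced source-aware preemption to the multi-source M/G/1/1 model and derived the moment generating functions (MGFs) of the AoI and peak AoI under all three policies. They found gamma and Pareto service time distributions for which the source-aware policy outperforms the other two.

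Later work has refined the source-aware policy. The authors of \cite{multi} let a packet of the same source preempt with a probability $\theta$, extending the single-source model of \cite{single}. They showed numerically that tuning $\theta$ can bring the sum average AoI below that of all three policies in \cite{mlc}. The work in \cite{elapsed} derived the average AoI when this probability depends on the source and on the elapsed service time. For phase-type service times, the authors of \cite{dogan} gave an algorithm for the AoI distribution under an arbitrary matrix of preemption probabilities. These works provide exact expressions or algorithms and compare the policies on examples. To our knowledge, no general comparison between source-aware and source-blind probabilistic preemption has been proved.

In this work, we ask how much of the gain reported in \cite{mlc,multi} is due to knowing the source of a packet. Our benchmark is the policy in which every arrival preempts with one probability $q$, which is the case of a constant matrix in \cite{dogan}. With equal arrival rates, source-aware preemption turns out to be this policy with $q=\theta/C$. With unequal rates, the packets of different sources are preempted at different rates, and the two policies are no longer equivalent. A direct comparison is difficult because the mean time needed to deliver a packet need not be monotone or convex in the preemption rate. We show that the benchmark nevertheless gives a lower bound on the sum average AoI.

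\subsection{Contributions}
For $C\ge 2$ Poisson sources with a common service time distribution, we prove the following.
\begin{itemize}
\item The sum average AoI and the largest average AoI under the source-aware policies of \cite{mlc,multi} are each at least their minimum over $q$ under the source-blind policy. No assumption is made on the rates or on the distribution. The same holds for the largest peak AoI MGF at each positive argument.
\item In sum average AoI, the best source-blind policy improves on the best choice of $\theta$ by a factor of at most $C$. This factor is tight for every vector of arrival rates.
\item For equal rates, we determine, up to an additive constant of one, the largest factor by which the source-blind policy improves on the best of all the policies in \cite{mlc,multi}, including the source-agnostic one. The factor grows as $C/(e\ln C)$.
\item Source-aware preemption can beat every choice of $q$ if the objective favors the faster sources strongly enough, or if the packets of the slowest source are preempted at a higher rate than the others. Even then, a single $q$ comes within a factor $(1+p)/(1-p+p^2)$ for every source, where $p$ is the share of the traffic that the source generates.
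\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} describes the model and states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:concl} concludes the paper.

\section{System Model and Main Results}\label{sec:model}
There are $C\ge2$ independent sources, one server, and one sink. Source $c$ generates packets as a Poisson process of rate $\lambda_c>0$. We number the sources so that
\[
\lambda_1\le\lambda_2\le\dots\le\lambda_C,
\]
and we write $\lambda=\sum_c\lambda_c$ and $p_c=\lambda_c/\lambda$. The service times are independent copies of a random variable $S$ with values in $(0,\infty)$, and they are independent of the arrivals. We do not assume that $S$ has a density or any finite moment. A packet that finds the server idle enters service. Preempted and blocked packets are lost.

\subsection{Packet Management Policies}
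\textbf{Source-Aware Policy:} The parameter is a vector $\bm\theta\in[0,1]^C$. While a packet of source $c$ is in service, an arrival from source $c$ preempts it with probability $\theta_c$, and all other arrivals are blocked. We write a scalar $\theta$ when all $\theta_c$ are equal. The policy of \cite{mlc} is $\theta=1$, a general $\theta$ is studied in \cite{multi}, and per-source probabilities are used in \cite{elapsed}.

\textbf{Source-Blind Policy:} The parameter is $q\in[0,1]$. An arrival that finds the server busy preempts with probability $q$ and is otherwise blocked. The choice $q=1$ is the source-agnostic preemptive policy. Both $q=0$ and $\theta=0$ give the non-preemptive policy.

\subsection{AoI Definition}
The AoI of source $c$ is the current time minus the generation time of its last delivered packet. Let $T_c$ be the system time of a delivered packet of source $c$, and let $Y_c$ be the time from that delivery to the next delivery of source $c$. Every delivery leaves the system empty, so $T_c$ and $Y_c$ are independent. The peak AoI is $A_c=T_c+Y_c$. The average AoI and the MGF of the peak AoI are \cite{mlc,elapsed}
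\begin{equation}\label{eq:basic}
\Delta_c=\E[T_c]+\frac{\E[Y_c^2]}{2\E[Y_c]},\qquad M_{A_c}(s)=\E[e^{sT_c}]\,\E[e^{sY_c}],
\end{equation}
where $\Delta_c=\infty$ if $\E[Y_c^2]=\infty$. The superscripts A and B refer to the source-aware and source-blind policies, and $\Delta_\Sigma=\sum_c\Delta_c$ is the sum average AoI.

\subsection{Summary of the Main Results}
Our lower bound covers all vectors $\bm\theta$ such that
\begin{equation}\label{eq:mono}
\theta_1\ge\dots\ge\theta_C\qquad\text{and}\qquad\theta_1\lambda_1\le\dots\le\theta_C\lambda_C.
\end{equation}
Every common probability $\theta$ satisfies \eqref{eq:mono}.

\begin{theorem}\label{th:lower}
Let $\bm\theta$ satisfy \eqref{eq:mono}, and let the weights $w_1\ge\dots\ge w_C\ge0$ sum to one. Then, for every service time distribution,
\begin{equation}\label{eq:lower}
\sum_{c}w_c\DA_c(\bm\theta)\ \ge\ \min_{0\le q\le1}\sum_cw_c\DB_c(q).
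\end{equation}
The inequality is strict if $\theta_1\lambda_1<\theta_C\lambda_C$.
\end{theorem}

\begin{corollary}\label{cor:sum}
For every common probability $\theta\in[0,1]$,
\[
\DA_\Sigma(\theta)\ge\min_q\DB_\Sigma(q),\qquad \max_c\DA_c(\theta)\ge\min_q\max_c\DB_c(q).
\]
Both inequalities are strict if $\theta>0$ and the arrival rates are not all equal.
\end{corollary}

The next theorem gives the exact extent of the improvement over the optimally tuned policy of \cite{multi}.

\begin{theorem}\label{th:gap}
For all arrival rates and every service time distribution,
\begin{equation}\label{eq:gap}
1\ \le\ \frac{\inf_{0\le\theta\le1}\DA_\Sigma(\theta)}{\min_{0\le q\le 1}\DB_\Sigma(q)}\ \le\ C.
\end{equation}
For every fixed vector of arrival rates, the ratio equals $1$ when $S$ is constant, and its supremum over all service time distributions is $C$.
\end{theorem}

In our example for the factor $C$, the choice $q=1$ suffices. The following theorem shows that a large gap remains when this choice is added to the policies being compared.

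\begin{theorem}\label{th:equal}
Let $\lambda_1=\dots=\lambda_C$. Then the joint AoI process has the same distribution under the source-aware policy with probability $\theta$ as under the source-blind policy with $q=\theta/C$. Moreover,
\[
\kappa_C\ \le\ \sup_S\frac{\min\{\inf_\theta\DA_\Sigma(\theta),\,\DB_\Sigma(1)\}}{\min_q\DB_\Sigma(q)}\ \le\ \kappa_C+1,
\qquad \kappa_C=\frac{(C-1)\,C^{1/(C-1)}}{e\ln C}.
\]
\end{theorem}

The number $\kappa_C$ is known in the theory of means as Specht's ratio \cite{specht}. There is also a version of the lower bound for MGFs.

\begin{proposition}\label{pr:mgf}
Let $\bm\theta$ satisfy \eqref{eq:mono}. For every $s>0$, there is a $q\in\{\theta_1p_1,\dots,\theta_Cp_C\}$ such that $\max_cM^{\mathrm B}_{A_c}(s)\le\max_cM^{\mathrm A}_{A_c}(s)$.
\end{proposition}

The last two results show that neither \eqref{eq:mono} nor the ordering of the weights can be removed from Theorem~\ref{th:lower}, and they limit what can be gained without these conditions.

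\begin{proposition}\label{pr:fail}
Suppose that the arrival rates are not all equal.
\begin{enumerate}
\item[(i)] If $\DB_\Sigma$ has a minimizer $q\in(0,p_1)$, then $\DA_\Sigma(\bm\theta)<\DB_\Sigma(q)$ for some $\bm\theta$ with $\theta_1\lambda_1>\theta_2\lambda_2=\dots=\theta_C\lambda_C$.
\item[(ii)] If nonnegative weights summing to one satisfy $\sum_cw_cp_c>\sum_cp_c^2$, then \eqref{eq:lower} fails for $\theta=1$ and some gamma service time distribution.
\end{enumerate}
\end{proposition}

An instance of case (i) is given in Section~\ref{sec:num}.

\begin{proposition}\label{pr:each}
For all arrival rates and every service time distribution, there is a single $q$ such that, for every $\bm\theta\in[0,1]^C$ and every source $c$,
\[
\DB_c(q)\le\frac{1+p_c}{1-p_c+p_c^2}\,\DA_c(\bm\theta).
\]
\end{proposition}

This factor is below $2.16$ and tends to one as $p_c\to0$. We do not claim that it is tight.

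\section{Derivation of the Bounds}\label{sec:proofs}
We first express the average AoI under both policies through the same functions of one variable. Throughout this section, the unit of time is chosen so that $\lambda=1$, and hence $\lambda_c=p_c$.

A \emph{cycle} is the interval between two consecutive deliveries from any sources, and its \emph{label} is the source of the packet delivered at its end. The cycles are independent and identically distributed. Each consists of an exponential idle period of mean one and an independent busy period. Under both policies, the label is $c$ with probability $p_c$. Given this label, the service is restarted with a new packet at the points of a Poisson process of rate
\begin{equation}\label{eq:profile}
r_c=\theta_cp_c\quad\text{(source-aware)},\qquad r_c=q\quad\text{(source-blind)},
\end{equation}
until some packet completes. For the source-aware policy, this holds because the first arrival fixes the label. For the source-blind policy, it holds because the source indices are independent of all arrival times, service times, and decisions.

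Consider a busy period $B$ with restart rate $r\in(0,1]$, and let $T$ be the system time of the packet that it delivers. Define
\[
b(r)=\E[B],\qquad v(r)=\tfrac12\E[B^2],\qquad t(r)=\E[T],
\]
and, omitting the argument $r$,
\[
m=1+b,\qquad d=b-t,\qquad h=\frac vm-d.
\]
Thus $m$ is the mean cycle length, and $d$ is the mean time spent on preempted packets. Further, let
\[
L(r)=\E[e^{-rS}],\qquad G=\frac1L,\qquad u(r)=\int_0^\infty e^{-rx}\Pr(S>x)\,\mathrm dx,\qquad k=-\frac{u'}{u}.
\]
The moment formulas in the next lemma are standard in the theory of restart \cite{reuveni}. We derive them in the form that we need.

\begin{lemma}\label{le:restart}
For $0<r\le1$, we have $b=u/L$, $t=(\ln G)'$, and
\begin{gather}
G=1+rb,\qquad d=rkb,\qquad v=kbG,\qquad b'=b^2-v,\label{eq:id}\\
h=(1-r)\,k\,\frac{b}{1+b}=\frac{1-r}{r}\cdot\frac dm.\label{eq:h}
\end{gather}
The functions $k$ and $t$ are nonincreasing, and $t'<0$ unless $S$ is constant. The function $W(r)=rm(r)=G(r)-1+r$ is strictly increasing. Finally,
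\begin{equation}\label{eq:dom}
r\le\rho\le1\ \text{ and }\ b(\rho)\le b(r)\quad\Longrightarrow\quad h(\rho)\le h(r).
\end{equation}
\end{lemma}
\begin{proof}
Let $R$ be exponential with rate $r$, and let $U=\min(S,R)$. Then $B=U+\mathbf 1\{R<S\}B'$, where $B'$ is an independent copy of $B$. The moments of $B$ are finite, because the number of attempts is geometric and $U\le R$. We have $\E[U]=u$, $\E[U^2]=-2u'$, $\E[R\,\mathbf 1\{R<S\}]=-ru'$, and $\Pr(R<S)=1-L=ru$. Taking the first two moments of $B$ gives $b=u/L$ and $v=-u'(1+rb)/L$. Hence $G=1+rb$ and $v=kbG$.

The distribution of $T$ is that of $S$ reweighted by $e^{-rS}/L$, so $t=-L'/L$. Differentiating $L=1-ru$ gives $t=b-rkb$. It follows that $b'=b(t-k)=b^2-v$, and substitution gives \eqref{eq:h}.

The derivative $t'$ is minus the variance of $T$. Likewise, $k'$ is minus the variance of the density $e^{-rx}\Pr(S>x)/u$. The function $W$ is strictly increasing because $G$ is increasing. Finally, \eqref{eq:dom} follows from the first expression in \eqref{eq:h}.
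\end{proof}

From here on, a subscript $c$ denotes the value at $r_c$; for example, $m_c=m(r_c)$. At $r=0$, we have $B=T=S$. If some $r_c=0$ and $\E[S^2]=\infty$, then every source has infinite average AoI. The next lemma covers all other cases.

\begin{lemma}\label{le:age}
Let $\bar m=\sum_jp_jm_j$ and $\alpha_j=p_jm_j/\bar m$. Then $\E[Y_c]=\bar m/p_c$ and
\begin{equation}\label{eq:age}
\Delta_c=\frac{\bar m}{p_c}+\frac{\sum_jp_jv_j}{\bar m}-d_c=\frac{\bar m}{p_c}+\sum_j\alpha_j(h_j+d_j)-d_c .
\end{equation}
In particular, $\DB_c(q)=m(q)/p_c+h(q)$.
\end{lemma}
\begin{proof}
Let $X$ be the length of a cycle and $\ell$ its label. Then $Y_c=X+\mathbf 1\{\ell\ne c\}Y_c'$, where $Y_c'$ is an independent copy of $Y_c$. Hence $p_c\E[Y_c]=\bar m$ and $p_c\E[Y_c^2]=\E[X^2]+2(\bar m-p_cm_c)\E[Y_c]$. By \eqref{eq:basic},
\begin{equation}\label{eq:cycle}
\Delta_c=\frac{\bar m}{p_c}+\frac{\E[X^2]}{2\bar m}+t_c-m_c .
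\end{equation}
It remains to substitute $\E[X^2]/2=\bar m+\sum_jp_jv_j$ and $d_c=m_c-1-t_c$.
\end{proof}

For given weights, the weighted average AoI of the source-blind policy with $q=r$ is therefore
\begin{equation}\label{eq:J}
J(r)=Hm(r)+h(r),\qquad H=\sum_c\frac{w_c}{p_c}.
\end{equation}
By monotone convergence, $J(r)$ tends to its non-preemptive value $J(0)$, which may be infinite, as $r\downarrow0$. Thus $J$ attains a finite minimum $J^*$ on $[0,1]$. By \eqref{eq:dom},
\begin{equation}\label{eq:min}
b'(r)\ge0\quad\text{at every minimizer $r\in(0,1)$ of $J$},
\end{equation}
since otherwise a slightly larger $r$ would decrease $m$ without increasing $h$.

\subsection{The Lower Bound}
One would like to compare the source-aware policy with an average of the values $J(r_c)$. The difficulty is that \eqref{eq:age} averages $m$ with the weights $p_c$ but $h$ with the weights $\alpha_c$, and $m$ need not be monotone. The next lemma replaces $m$ and $h$ by smaller and more regular functions that a source-blind policy can still match.

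\begin{lemma}\label{le:env}
Let $\um(r)=\min_{r\le x\le1}m(x)$, which is nondecreasing in $r$. There is a function $z$ on $(0,1]$ such that:
\begin{enumerate}
\item[(i)] $0\le z\le\min\{h,m\}$;
\item[(ii)] $z(r)-z(r')\le m(r)\,(1-r/r')$ whenever $r\le r'$;
\item[(iii)] for every $r$, some $\rho\in[r,1]$ satisfies $m(\rho)=\um(r)$ and $h(\rho)\le z(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ub=\um-1$, and define
\[
a(r)=\frac{d(r)}{m(r)},\qquad \psi(r,y)=\frac{ry}{1+ry}\cdot\frac{y}{1+y},\qquad \Psi(r)=\psi(r,\ub(r)),
\]
\[
\tilde a(r)=\min\{a(r),\Psi(r)\},\qquad z(r)=\frac{1-r}{r}\,\tilde a(r).
\]
The function $\psi$ increases in both arguments. Hence $\Psi$ is nondecreasing, and $\Psi(r)\le\psi(r,b(r))\le rm(r)$. Together with \eqref{eq:h}, this proves (i).

By \eqref{eq:id}, we have $a/\psi(r,b)=v/b^2$ and $b'=b^2-v$. In addition, $a=1-(1+t)/m$ and $t'\le0$. Therefore,
\begin{equation}\label{eq:key}
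a(r)\le\psi(r,b(r))\quad\Longleftrightarrow\quad b'(r)\ge0\quad\Longrightarrow\quad a'(r)\ge0.
\end{equation}
We claim that $\tilde a$ is nondecreasing. Let $r<r'$. Since $\Psi(r')\ge\tilde a(r)$, it suffices to exclude $a(r')<\tilde a(r)$. If this held, there would be a last point $x_0\in[r,r')$ with $a(x_0)\ge\tilde a(r)$. For $x\in(x_0,r']$, we would have
\[
a(x)<\tilde a(r)\le\Psi(x)\le\psi(x,b(x)),
\]
so $a'(x)\ge0$ by \eqref{eq:key}. This gives $a(r')\ge a(x_0)\ge\tilde a(r)$, a contradiction. The claim yields
\[
z(r)-z(r')\le\tilde a(r)\Big(\frac1r-\frac1{r'}\Big)\le m(r)\Big(1-\frac r{r'}\Big),
\]
which is (ii).

For (iii), let $\rho$ minimize $m$ on $[r,1]$, and put $y=b(\rho)=\ub(r)$. If $\rho=1$, then $h(\rho)=0$. Otherwise $b'(\rho)\ge0$, and \eqref{eq:h} and \eqref{eq:key} give
\[
h(\rho)\le\frac{(1-\rho)y^2}{(1+\rho y)(1+y)}\le\frac{(1-r)y^2}{(1+ry)(1+y)}=\frac{1-r}{r}\,\Psi(r).
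\]
By \eqref{eq:dom}, we also have $h(\rho)\le h(r)=(1-r)a(r)/r$. Hence $h(\rho)\le z(r)$.
\end{proof}

For a probability vector $\pi$, write $\av{y}{\pi}=\sum_c\pi_cy_c$, and let $\av{y}{0}$ be the unweighted average. We use the identity behind Chebyshev's sum inequality,
\begin{equation}\label{eq:cheb}
\av{y}{\pi}-\av{y}{0}=\frac1C\sum_{i<j}(\pi_j-\pi_i)(y_j-y_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If all $r_c$ are equal, the source-blind policy with $q=r_1$ has the same average AoIs, and \eqref{eq:lower} holds. Assume that $r_1<r_C$. Then \eqref{eq:mono} implies that all $\theta_c$ and $r_c$ are positive, and that
\begin{equation}\label{eq:ratio}
\frac{p_i}{p_j}\le\frac{r_i}{r_j}\le1\qquad\text{for }i<j.
\end{equation}
Since $p_cm_c=W(r_c)/\theta_c$, the sequence $\alpha_c$ is nondecreasing, and $\alpha_1<\alpha_C$.

\emph{Step 1: Reduction.} By Lemma~\ref{le:env}(iii), $J^*\le H\um_c+z_c$ for every $c$. Hence $J^*\le H\av{\um}{p}+\av{z}{p}$. By \eqref{eq:age}, the left-hand side of \eqref{eq:lower} is
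\[
J^{\mathrm A}=H\av{m}{p}+\av{h}{\alpha}+\av{d}{\alpha}-\av{d}{w}.
\]
Put $x_c=m_c-\um_c\ge0$. Using $h\ge z$ and $d=m-1-t$, we obtain
\begin{equation}\label{eq:step1}
J^{\mathrm A}-J^*\ \ge\ H\av{x}{p}+\big(\av{z}{\alpha}-\av{z}{p}\big)+\big(\av{m}{p}-\av{m}{w}\big)+\Gamma,
\end{equation}
where $\Gamma=(\av{m}{\alpha}-\av{m}{p})+(\av{t}{w}-\av{t}{\alpha})$.

\emph{Step 2: $\Gamma$ is positive.} The first term of $\Gamma$ equals $\mathrm{Var}_p(m)/\bar m\ge0$. The sequences $t_c$ and $w_c$ are nonincreasing, so \eqref{eq:cheb} gives $\av{t}{\alpha}\le\av{t}{0}\le\av{t}{w}$. If $S$ is not constant, then $t_1>t_C$, and $\av{t}{\alpha}<\av{t}{0}$. If $S$ is constant, then $b(r)=(e^{rS}-1)/r$ is strictly increasing, and $\mathrm{Var}_p(m)>0$. In both cases, $\Gamma>0$.

\emph{Step 3: The change of weights.} We have
\[
\bar m\big(\av{z}{\alpha}-\av{z}{p}\big)=\mathrm{Cov}_p(m,z)=\mathrm{Cov}_p(x,z)+\mathrm{Cov}_p(\um,z).
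\]
By Lemma~\ref{le:env}(i), $\mathrm{Cov}_p(x,z)\ge-\av{x}{p}\av{z}{p}\ge-\bar m\av{x}{p}$. Since $\um_c$ is nondecreasing, Lemma~\ref{le:env}(ii) and \eqref{eq:ratio} give
\begin{align*}
-\mathrm{Cov}_p(\um,z)&=\sum_{i<j}p_ip_j(\um_j-\um_i)(z_i-z_j)\\
&\le\sum_{i<j}p_im_i\,(p_j-p_i)(\um_j-\um_i)=\bar m\av{\varphi}{\alpha},
\end{align*}
where $\varphi_i=\sum_{j>i}(p_j-p_i)(\um_j-\um_i)$. The sequence $\varphi_i$ is nonincreasing. Three applications of \eqref{eq:cheb} now give
\[
\av{\varphi}{\alpha}\le\av{\varphi}{0}=\av{\um}{p}-\av{\um}{0}\le\av{\um}{p}-\av{\um}{w}.
\]
Consequently,
\begin{equation}\label{eq:step3}
\av{z}{\alpha}-\av{z}{p}\ \ge\ -\av{x}{p}-\av{\um}{p}+\av{\um}{w}=-\av{m}{p}+\av{\um}{w}.
\end{equation}

\emph{Step 4: Conclusion.} Substituting \eqref{eq:step3} into \eqref{eq:step1} yields
\[
J^{\mathrm A}-J^*\ \ge\ \sum_c(Hp_c-w_c)\,x_c+\Gamma.
\]
By \eqref{eq:J}, $Hp_c\ge w_c$ for every $c$. Thus $J^{\mathrm A}-J^*\ge\Gamma>0$.
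\end{proof}

Corollary~\ref{cor:sum} follows by taking $w_c=1/C$ and then $w=(1,0,\dots,0)$. For the second choice, note that $\max_c\DB_c(q)=\DB_1(q)$ by Lemma~\ref{le:age}.

\subsection{The Largest Gap Between the Two Policies}
In this subsection, $w_c=1/C$, so that $\DB_\Sigma=CJ$.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The lower bound is Corollary~\ref{cor:sum}. Suppose that $S$ is constant. Then $t=S$, $b\ge S$, and $v\ge b^2/2$, with equalities at $r=0$. Therefore $J=(H-1)m+1+t+v/m$ is minimized at $r=0$. The non-preemptive policy belongs to both families, so the ratio is $1$.

\emph{Upper bound.} Let $\theta$ be a minimizer of $J$. We show that $\DA_\Sigma(\theta)\le C\DB_\Sigma(\theta)$. This is clear for $\theta=0$, so let $\theta>0$. Define
\[
\tau=\theta t(\theta),\qquad \sigma=\theta+\tau,\qquad D=\theta d(\theta)=G(\theta)-1-\tau,\qquad n_c=G_c-1-p_c\tau.
\]
On $(0,\theta]$, the function $G(r)-1-rt(\theta)$ has derivative $G(r)t(r)-t(\theta)\ge0$. It equals $n_c$ at $r_c=\theta p_c$ and $D$ at $\theta$. Also, $r_cd_c=G_c-1-r_ct_c$ and $t_c\ge t(\theta)$. Hence
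\begin{equation}\label{eq:n}
0\le r_cd_c\le n_c\le D.
\end{equation}
Put $y=\sum_cn_c\le CD$ and $Z=\theta\bar m$. Then $Z=\theta+\sum_c(G_c-1)=\sigma+y$ and $\theta m(\theta)=\sigma+D$. By \eqref{eq:id}, $p_cv_c=d_cG_c/\theta$. Summing \eqref{eq:age} over the sources, and using \eqref{eq:h} for the source-blind policy, we get
\begin{align}
\theta\DA_\Sigma(\theta)&=\sum_c\frac{F_c}{p_c},\qquad F_c=Z+r_cd_c\Big(\frac{CG_c}{Z}-1\Big),\label{eq:F}\\
\theta\DB_\Sigma(\theta)&=\sum_c\frac1{p_c}\Big(\sigma+D+\frac{p_c(1-\theta)D}{\sigma+D}\Big).\nonumber
\end{align}
Fix $c$, and write $p=p_c$ and $n=n_c$. It suffices to prove that
\begin{equation}\label{eq:goal}
F_c\le C(\sigma+D)+\frac{Cp(1-\theta)D}{\sigma+D}.
\end{equation}
If $CG_c\le Z$, then $F_c\le Z\le\sigma+CD$, and \eqref{eq:goal} holds. Otherwise, \eqref{eq:n} and the identity $G_c=(\sigma+n)+p(1-\theta)+(1-p)(1-\sigma)$ give
\begin{equation}\label{eq:split}
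F_c\le Z-n+\frac{Cn(\sigma+n)}{Z}+\frac{C(1-p)(1-\sigma)n}{Z}+\frac{Cp(1-\theta)n}{Z}.
\end{equation}
Since $n/Z\le n/(\sigma+n)\le D/(\sigma+D)$, the last term of \eqref{eq:split} is at most the last term of \eqref{eq:goal}.

Next, we show that
\begin{equation}\label{eq:quad}
(1-p)(1-\sigma)n\le\sigma^2/2.
\end{equation}
This is trivial if $\sigma\ge1$. Otherwise, $\theta<1$ and $\tau<1$. By \eqref{eq:min}, $b'(\theta)\ge0$. Since $b=(G-1)/r$ and $G'=Gt$, this means that $(1-\tau)G(\theta)\le1$. The concavity of $\ln G$ gives $G_c\le G(\theta)e^{-(1-p)\tau}$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
\[
(1-\tau)n\le e^{-(1-p)\tau}-(1-\tau)(1+p\tau)\le\frac{(1+p^2)\tau^2}{2}.
\]
As $\tau\le\sigma$ and $(1-p)(1+p^2)\le1$, this proves \eqref{eq:quad}.

By \eqref{eq:quad} and $C/2\le C-1$, the remaining terms of \eqref{eq:split}, multiplied by $Z=\sigma+y$, sum to at most
\begin{align*}
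&(\sigma+y-n)(\sigma+y)+Cn(\sigma+n)+(C-1)\sigma^2\\
&\qquad=C\sigma^2+\sigma\big[y+(y-n)+Cn\big]+\big[y(y-n)+Cn^2\big]\\
&\qquad\le C\sigma^2+\sigma\,[CD+Cy]+CDy=C(\sigma+D)Z.
\end{align*}
Here we used $n\le y\le CD$ and $n\le D$. This proves \eqref{eq:goal}.

\emph{Tightness.} Fix $\eta\in(0,1)$, and let $S=1/K$ with probability $\eta$ and $S=K$ otherwise. As $K\to\infty$, $G(r)\to1/\eta$ uniformly on compact subsets of $(0,1]$. With $P=\sum_c1/p_c$, we have $\DB_\Sigma(1)=PG(1)\to P/\eta$. Let $\theta_0=\eta(1-\eta)/(2C)$.

Formula \eqref{eq:F}, with $Z=\theta+\sum_c(G_c-1)$, holds for every $\theta>0$. Uniformly in $\theta\in[\theta_0,1]$, we have $CG_c-Z\to C-\theta\ge1$. Thus, for large $K$,
\[
\DA_\Sigma(\theta)\ge\frac{PZ}{\theta}\ge P\Big(1+\frac{C(1-\eta)}{\eta}\Big)-o(1).
\]
For $\theta\le\theta_0$, we have $m_c\ge u(r_c)\ge u(\theta_0)\to(1-\eta)/\theta_0=2C/\eta$. Since $\Delta_c\ge\E[Y_c]/2=\bar m/(2p_c)$, it follows that $\DA_\Sigma(\theta)\ge PC/\eta-o(1)$. The limit inferior of the ratio in \eqref{eq:gap} is therefore at least $C-(C-1)\eta$, and $\eta$ is arbitrary.
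\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
With equal rates, \eqref{eq:profile} gives $r_c=\theta/C$ for all $c$. The lengths, labels, and system times of the cycles then have the same joint distribution as for $q=\theta/C$, and they determine the AoI processes. This proves the first statement. The ratio in the theorem is consequently the minimum of $J$ over $[0,1/C]\cup\{1\}$ divided by $J^*$, where $H=C$. Let $\xi=C\ln C/(C-1)$. Then
\[
1<\xi<C,\qquad Ce^{\xi/C}=e^{\xi},\qquad\kappa_C=e^{\xi-1}/\xi.
\]

\emph{Upper bound.} Let $r$ minimize $J$. We may assume that $r>1/C$. Since $\ln G$ is concave and $0<W\le G$, we have $WW''=WG''\le (G')^2\le(W')^2$. Thus $\ln W$ is concave, and $W(x)\le W(r)e^{\gamma(x-r)}$ with $\gamma=W'(r)/W(r)$. Hence
\[
\frac{\min\{m(1/C),m(1)\}}{m(r)}\le r\min\big\{Ce^{\gamma(1/C-r)},\,e^{\gamma(1-r)}\big\}\le re^{\xi(1-r)}\le\kappa_C.
\]
The middle inequality holds because the first entry is nonincreasing in $\gamma$, the second is nondecreasing, and they agree at $\gamma=\xi$. By \eqref{eq:h}, $h(1)=0$ and $h(1/C)\le C\le Cm(r)$. Therefore,
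\[
\min\{J(1/C),J(1)\}\le(\kappa_C+1)\,Cm(r)\le(\kappa_C+1)J^*.
\]

\emph{Lower bound.} Let $S=\xi$ with probability $\eta$ and $S=K$ otherwise. Then $G(r)\le e^{\xi r}/\eta$. Since $m\le G/r$ and $h\le1/r$,
\[
J^*\le J(1/\xi)\le Ce\xi/\eta+\xi.
\]
Let $r_0=\eta e^{-\xi}<1/C$, and let $K\to\infty$. Uniformly on $[r_0,1/C]\cup\{1\}$,
\[
m(r)\ge\frac{G(r)-1}{r}\to\frac{e^{\xi r}-\eta}{\eta r}\ge\frac{1-\eta}{\eta}\cdot\frac{e^{\xi r}}{r}\ge\frac{(1-\eta)e^{\xi}}{\eta},
\]
because $e^{\xi r}/r$ decreases on $(0,1/C]$. For $r\le r_0$, we have $m(r)\ge u(r_0)\to(1-\eta)e^\xi/\eta$. As $J\ge Cm$, the supremum of the ratio is at least $(1-\eta)e^\xi/(e\xi+\eta\xi/C)$. This tends to $\kappa_C$ as $\eta\to0$.
\end{proof}

\subsection{The MGF of the Peak AoI}
\begin{proof}[Proof of Proposition~\ref{pr:mgf}]
Let $\chi_j\in(1,\infty]$ be the MGF, at $s$, of the length of a cycle with restart rate $r_j$. Choose $j$ with the smallest $\chi_j$, and set $q=r_j$. Under the source-blind policy, $Y_c$ consists of a geometric number of such cycles with success probability $p_c\ge p_1$. Hence, for every $c$,
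\[
\E^{\mathrm B}[e^{sY_c}]\le\sum_{n\ge0}p_1\chi_j\big((1-p_1)\chi_j\big)^n\le\sum_{n\ge0}p_1\chi_1\Big(\sum_{i\ne1}p_i\chi_i\Big)^n=\E^{\mathrm A}[e^{sY_1}].
\]
The distribution of $S$ reweighted by $e^{-rS}$ is stochastically nonincreasing in $r$, and $q\ge r_1$. Thus $\E^{\mathrm B}[e^{sT_c}]\le\E^{\mathrm A}[e^{sT_1}]$. The result follows from \eqref{eq:basic}.
\end{proof}

\subsection{General Weights and Per-Source Probabilities}
\begin{proof}[Proof of Proposition~\ref{pr:fail}]
(i) Let $w_c=1/C$, and regard $\Phi=\Delta_\Sigma/C$ as a function of $(r_1,\dots,r_C)$ through \eqref{eq:age}. At the point $(q,\dots,q)$, we have $\Phi=J(q)$ and $J'(q)=0$. At this point,
\[
\frac{\partial\Phi}{\partial r_1}=p_1\Big(Hm+\frac vm\Big)'(q)-\frac{d'(q)}{C}=\Big(p_1-\frac1C\Big)d'(q).
\]
By \eqref{eq:min}, $b'(q)\ge0$. Moreover, either $t'(q)<0$, or $S$ is constant and $b'(q)>0$. Hence $d'(q)>0$. Since $p_1<1/C$, a small increase of $r_1$ strictly decreases $\Phi$. Since $q<p_1$, the resulting probabilities $\theta_c=r_c/p_c$ lie in $[0,1]$.

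(ii) We have $H>1$. Let $\nu=H/(H+1)$, and let $S$ be gamma distributed with mean $\epsilon$ and shape $(H+1)/(H-1)$, so that $\E[S^2]=2\nu\epsilon^2$. As $\epsilon\to0$, uniformly in $r\in[0,1]$, we have $b=\epsilon+O(\epsilon^2)$ and $v=-u'G^2=\nu\epsilon^2+O(\epsilon^3)$. From $b'=b^2-v$ and $d=rv/G$, it follows that
\[
b=\epsilon+(1-\nu)r\epsilon^2+O(\epsilon^3),\qquad d=\nu r\epsilon^2+O(\epsilon^3).
\]
Since $H(1-\nu)=\nu$, formula \eqref{eq:age} gives
\[
\sum_cw_c\Delta_c=H(1+\epsilon)+\nu\epsilon^2\big(1+\av{r}{p}-\av{r}{w}\big)+O(\epsilon^3),
\]
uniformly in $(r_1,\dots,r_C)$. The difference $\av{r}{p}-\av{r}{w}$ is zero for every $q$. For $\theta=1$, it equals $\sum_cp_c^2-\sum_cw_cp_c<0$. Thus \eqref{eq:lower} fails for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:each}]
Let $q$ minimize $m$ on $[0,1]$, and write $m^\circ=m(q)$. If $q=1$, then $h(q)=0$. If $q<1$, then $v(q)\le b(q)^2$, since otherwise $b'=b^2-v$ would be negative immediately to the right of $q$. In both cases $h(q)\le m^\circ$, so $p_c\DB_c(q)\le(1+p_c)m^\circ$.

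For the source-aware policy, we may assume that $\DA_c(\bm\theta)$ is finite. Put $x=p_cm_c$ and $y=\bar m-x$. In the sum over $j$ in \eqref{eq:age}, keep only $\alpha_cd_c$. Since $d_c\le m_c$,
\[
p_c\DA_c(\bm\theta)\ge\bar m-(1-\alpha_c)p_cm_c=x+y-\frac{xy}{x+y}.
\]
The last expression increases in both $x$ and $y$. As $x\ge p_cm^\circ$ and $y\ge(1-p_c)m^\circ$, it is at least $(1-p_c+p_c^2)m^\circ$.
\end{proof}

\begin{remark}
Our theorems do not cover the rules of \cite{elapsed} that depend on the elapsed service time. However, \eqref{eq:cycle} remains valid for them, with $m_c$ and $t_c$ denoting conditional means given the label. When $\E[X^2]$ is finite, it gives
\[
\sum_cp_c\Delta_c=(C-1)\E[X]+\frac{\E[X^2]}{2\E[X]}+\E[T],
\]
which does not depend on how the labels are coupled with the cycles. A server can assign each arrival an independent dummy index with distribution $(p_c)$ and apply the rule to these indices. With a common service time distribution, this leaves $\sum_c\lambda_c\Delta_c$ unchanged. For equal rates, the true source indices are therefore not needed to attain the sum average AoI of these rules either.
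\end{remark}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:num} evaluates \eqref{eq:age} for two sources. The gamma distribution has shape and rate $1.7$, which is the case in which \cite{mlc} found the source-aware policy to be the best of the three. The two-point distribution has $\Pr(S=1)=0.99$ and $\Pr(S=100)=0.01$. The listed values of $q$ are convenient choices rather than exact minimizers.

\begin{table}[h]
\centering
\caption{Sum average AoI of two sources}\label{tab:num}
\begin{tabular}{llcccl}
\hline
Service time & $(\lambda_1,\lambda_2)$ & Non-preemptive & Source-agnostic & Source-aware ($\theta=1$) & Source-blind\\
\hline
Gamma & $(0.5,0.5)$ & 8.79 & 8.78 & 8.71 & 8.71 ($q=0.5$)\\
Gamma & $(0.4,0.6)$ & 9.13 & 9.15 & 9.09 & 9.06 ($q=0.4$)\\
Gamma & $(0.3,0.7)$ & 10.32 & 10.46 & 10.43 & 10.29 ($q=0.3$)\\
Two-point & $(4,6)$ & 57.03 & 9270 & 233.9 & 6.59 ($q=0.02$)\\
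\hline
\end{tabular}
\end{table}

In the first row, a fair coin reproduces the source-aware policy, as Theorem~\ref{th:equal} states. In the second row, the source-aware policy is still the best of the three policies in \cite{mlc}, but the source-blind policy is strictly better. The last row shows that all three can be far from the best source-blind policy. This row compares against $\theta=1$ only; by Theorem~\ref{th:gap}, tuning $\theta$ would reduce the gap to a factor of at most two.

The last row is also an instance of Proposition~\ref{pr:fail}(i). Since $S\ge1$, every $q\ge p_1=0.4$ gives a mean busy period of at least $(e^4-1)/4>13$, and hence $\DB_\Sigma(q)>54$. The choice $q=0$ gives $57.03$. Thus every minimizer lies in $(0,p_1)$.

\section{Conclusions}\label{sec:concl}
We compared source-aware and source-blind probabilistic preemption in a multi-source M/G/1/1 system with a common service time distribution. With a common preemption probability, source-aware preemption never has a lower sum average AoI than the best source-blind policy. Even after tuning, it can lose a factor arbitrarily close to $C$, but no more. Such a policy preempts the packets of faster sources at a higher rate, whereas the improvement in Proposition~\ref{pr:fail}(i) comes from doing the opposite.

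We have not determined the exact set of weights for which the lower bound holds. For two sources with unequal rates and $\theta=1$, it holds for every service time distribution if $w_2\le1/2$, and it can fail if $w_2>p_2$. The range in between is open, as is the extension to higher moments of the AoI.

\end{document}
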